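\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.5cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\Hs}{{\cal H}}
\newcommand{\Nc}{{\cal N}}
\newcommand{\Fc}{{\cal F}}
\newcommand{\Ic}{{\cal I}}
\newcommand{\la}{\lambda}
\newcommand{\eps}{\epsilon}

\begin{document}

\title{\Large\bf Absolute continuity of the spectral density for log-concave
probability distributions in random matrix theory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The spectral density is studied for real symmetric and Hermitian $n\times n$
matrices with a log-concave joint distribution, a covariance of order $1/n$ in
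every direction and a mean of bounded operator norm. This class contains the
uniform distribution on every convex body in isotropic position. No
independence, invariance or smoothness is assumed. We prove that every
large-$n$ limit of the spectral measure is absolutely continuous and gives
mass at most $C|A|^{1/2}$ to a set $A$. At finite $n$ the same bound holds in
expectation for unions of intervals of length at least $1/n$, and for single
intervals down to length $e^{-c\sqrt n}$. The exponent $1/2$ is optimal.
\end{abstract}

\section{Introduction}

In a restricted trace ensemble the exponential weight $\exp[-ng\Tr V(M)]$ of
the canonical ensemble is replaced by a sharp constraint on $\Tr V(M)$.
Akemann, Cicuta, Molinari and Vernizzi showed that this does not change the
large-$n$ spectral density \cite{ACMV1}, although for monomial potentials it
does change the connected two-point resolvent \cite{ACMV2}. Correlations at
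short distance were treated later in \cite{AV,GG}. When $V$ is convex, the
bounded trace ensemble is the uniform distribution on a convex body of
matrices. Its density can be computed because the constraint depends on the
eigenvalues alone, as is also the case for the Schatten balls \cite{KPT}.

A general convex constraint couples eigenvalues and eigenvectors, and there is
no explicit saddle point equation to solve. The spectral density depends on
the body, so that no single limit law can be expected. In this paper we ask
whether a density exists at all, and how singular it can be.

Bounds on the density of states go back to Wegner \cite{Weg}. They are known
for matrices with smooth independent entries \cite{ESY}, for matrices with an
independent Gaussian component \cite{APSSS}, and for the limiting density of
matrices with decaying correlations \cite{AEK}. In free probability, finite
Fisher information gives a density in $L^3$, whereas finite entropy excludes
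atoms but allows singular measures \cite{Voi1}. The spectral results on
log-concave matrices in \cite{AC,BX} rely on independent columns or on
invariance under changes of sign; see \cite{FLM} for a discussion of the
general case. An arbitrary convex body offers none of these structures, and
its uniform distribution has infinite Fisher information. To our knowledge
absolute continuity was not known in this generality.

Let $\Hs$ be the space of real symmetric ($\beta=1$) or Hermitian ($\beta=2$)
$n\times n$ matrices, $n\ge2$, with scalar product
$\langle X,Y\rangle=\Tr XY$ and dimension $N\le n^2$. We write $\|X\|$,
$\|X\|_2$ and $\|X\|_1$ for the operator, Hilbert--Schmidt and trace norms.
The traceless part of $X$ is $X^\circ$, and $\Hs^\circ$ is the space of
traceless matrices. We consider the ensembles
\begin{equation}
\begin{gathered}
{\cal P}(M)=e^{-U(M)},\qquad U:\Hs\to\mathbb R\cup\{+\infty\}\ \mbox{convex},\\
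\|\E M\|\le\kappa,\qquad
\frac1n\le\Var\langle X,M\rangle\le\frac\kappa n
\quad\mbox{for all }X\in\Hs\mbox{ with }\|X\|_2=1 .
\end{gathered}
\label{ens}
\end{equation}
If $\sqrt nM$ is uniform on a convex body in isotropic position, meaning
that it has mean zero and unit covariance, then (\ref{ens}) holds with
$\kappa=1$. Unless stated otherwise, $C$ and $c$ denote positive constants
that depend only on $\kappa$. Let $\la_1\le\dots\le\la_n$ be the eigenvalues
of $M$, and let $\Nc(A)$ be the number of them in a set $A$ of Lebesgue
measure $|A|$.

\begin{theorem}\label{T1}
Let $M$ satisfy {\rm(\ref{ens})}. For every interval $J$,
\begin{equation}
\E\,\Nc(J)^2\le Cn^2|J|+Ce^{-c\sqrt n}. \label{weg}
\end{equation}
There is a random variable $\Xi\ge0$ with $\E\,\Xi\le C$ such that,
simultaneously for all unions $A$ of intervals of length at least $1/n$,
\begin{equation}
\Nc(A)\le n\sqrt{\Xi\,|A|}. \label{sets}
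\end{equation}
For fixed $\kappa$, let $\rho$ be any weak limit of the measures $\E\Nc/n$
along a sequence $n\to\infty$. Then $\rho$ has compact support and is
absolutely continuous, with $\rho(A)\le C|A|^{1/2}$ for every Borel set $A$.
Moreover there is a signed measure $\nu$ of total variation at most $C$ such
that
\begin{equation}
\left(\int\frac{\rho(d\la)}{z-\la}\right)^2=\int\frac{\nu(d\la)}{z-\la},
\qquad z\notin\mathbb R. \label{planar}
\end{equation}
\end{theorem}

In particular the density lies in weak $L^2$, and hence in $L^p$ for
$1\le p<2$. The operator norm ball shows that it need not lie in $L^2$.
Theorem \ref{T1} follows from an inequality which takes the place of the loop
equations.

\begin{theorem}\label{T2}
Let $M$ satisfy {\rm(\ref{ens})}. Let $v:\Hs\to\Hs^\circ$ be a $C^1$ map with
$v(OXO^*)=Ov(X)O^*$ for all orthogonal $(\beta=1)$ or unitary $(\beta=2)$
matrices $O$, and with Lipschitz constant $\ell$ for $\|\cdot\|_2$. Then
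\begin{equation}
|\E\dv v(M)|\le Cn^2\sup_X\|v(X)\|+Ce^{-c\sqrt n}\,\ell . \label{loop}
\end{equation}
\end{theorem}

Integration by parts gives (\ref{loop}) with $\E\|\nabla U\|_1$ in place of
$Cn^2$. For a cube in a generic orientation the corresponding surface integral
is of order $n^3$, which is too large. We shall average the force $\nabla U$
before taking its norm. Rotations show that a suitable average has a small
commutator with $M$. Such a matrix, if large, carries much information about
$M$, and convexity limits the information that an averaged force can carry.

Apart from classical inequalities, the proof uses three results.
\begin{itemize}
\item[(a)] The recently proved Kannan--Lov\'asz--Simonovits inequality
\cite[Theorem 1.1]{BKL}, \cite{BK}. A log-concave vector with covariance
$\Sigma$ satisfies $\Var f\le C\|\Sigma\|\,\E|\nabla f|^2$. Consequently
$\Prob(|f-\E f|>s\|\Sigma\|^{1/2})\le Ce^{-cs}$ for $1$-Lipschitz $f$.
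\item[(b)] The slicing theorem \cite{KL}. A log-concave probability density on
$\mathbb R^d$ with covariance $\Sigma$ is at most $C^d(\det\Sigma)^{-1/2}$.
\item[(c)] The bound \cite[eq.~(1.11)]{BBH}. A centred Gaussian element $R$ of
$\Hs$ with covariance at most the identity satisfies
$\E\|R\|\le C\|\E R^2\|^{1/2}+C(\log n)^{3/2}$.
\end{itemize}
The constants in (a)--(c) are absolute.

\section{Operator norm bounds for log-concave ensembles}

In this section and the next we assume that $U$ is smooth, with Hessian
bounded above and below by positive constants. These constants will not enter
any estimate. A general ensemble is a weak limit of such ensembles with
$2\kappa$ in place of $\kappa$: convolve with a narrow Gaussian, multiply the
density by a wide Gaussian, and dilate by a factor tending to one. Since
$\dv v$ is bounded and continuous, (\ref{loop}) passes to this limit.

We denote by $\Gamma$ a Gaussian matrix with density proportional to
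$\exp[-n\Tr\Gamma^2/2]$. It satisfies $\E\|\Gamma\|_2^2\le n$,
$\E\|\Gamma\|\le C$ and $\Prob(\|\Gamma\|>3)\le Ce^{-cn}$.

As a first step we show that
\begin{equation}
\Prob(\|M\|>C_1)\le Ce^{-c\sqrt n} \label{norm}
\end{equation}
for some $C_1=C_1(\kappa)$. This is a matrix analogue of the fact that a free
Poincar\'e inequality forces bounded support, cf.~\cite{LP}. By (a) we have
$\Var f(M)\le(C_0/n)\,\E\|\nabla f\|_2^2$. Put
\[
X=(M-x-i\eta)^{-1},\qquad q=\frac1n\|X\|_2^2 .
\]
For an orthonormal basis $(e)$ of $\Hs$ one has
$\sum_e\|XeX\|_2^2\le\|X\|_2^4$. Also $\|\nabla q\|_2^2\le4q/(n\eta^4)$.
Applying the Poincar\'e inequality to the entries of $X$ and to $q$ gives
\begin{equation}
\E q\le\frac1n\|\E X\|_2^2+C_0\,\E q^2,\qquad
\Var q\le\frac{4C_0}{n^2\eta^4}\,\E q . \label{q}
\end{equation}
Let $\chi$ be the spectral projection of $M$ onto $\{|\la|>|x|/2\}$. From
(\ref{ens}) we get $\|\E M^2\|\le\kappa^2+\kappa$, so that
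$\|\E\chi\|\le C/x^2$. The Cauchy--Schwarz inequality gives
$\|\E X\chi\|_2^2\le\|\E\chi\|\,\E\|X\|_2^2$, while
$\|X(1-\chi)\|\le2/|x|$. Hence
\[
\frac1n\|\E X\|_2^2\le\frac{8+C\,\E q}{x^2}.
\]
For $\eta\ge\eta_0=2\sqrt{C_0/n}$ and $|x|$ larger than a constant,
(\ref{q}) now yields $\E q\le16/x^2+2C_0(\E q)^2$. The quantity $\E q$ is
continuous in $\eta$ and tends to zero as $\eta\to\infty$. Therefore
$\E q\le32/x^2$ at $\eta=\eta_0$.

On the other hand, take $x=\E\la_n$. Since $\Var\la_n\le C_0/n$, we have
$|\la_n-x|\le\eta_0$ with probability at least $3/4$, and then
$q\ge1/(8C_0)$. It follows that $|\E\la_n|\le C$, and likewise
$|\E\la_1|\le C$. The concentration bound in (a) proves (\ref{norm}).

Next we compare $M$ with a Gaussian matrix. We claim that for every
$\eps\in(0,1)$ there are a constant $K$ and traceless random matrices $S,R$
such that $KS+R$ has the law of $\Gamma^\circ$ and
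\begin{equation}
\E\,U(\E M+S)\le\E\,U(M),\qquad
\E\left[\|R\|^2\,{\bf 1}_{\|R\|>\eps}\right]\le Ce^{-cn}. \label{dec}
\end{equation}
Here $K,C,c$ depend only on $\eps$. The tool is Eldan's stochastic
localization \cite{Eld}. It was used in \cite{EL,BiK} to compare log-concave
and Gaussian vectors up to logarithmic factors. Allowing the remainder $R$
lets us keep $K$ independent of $n$.

Let $p_0$ be the density of $\sqrt n(M-\E M)$, let
$\iota:\Hs^\circ\to\Hs$ be the inclusion, and let $\delta>0$ be small. For a
density $p_t$ with barycentre $b_t$ and covariance $\Sigma_t$ we define
\[
Q_t=(\Sigma_t+\delta\,\iota\iota^*)^{-1},\qquad
D_t=\delta\,\iota^*Q_t\iota,\qquad
L_t=\delta(1-D_t)=(\delta^{-1}+\iota^*\Sigma_t^{-1}\iota)^{-1}.
\]
These are operators on $\Hs$ or $\Hs^\circ$, and we denote their trace by
$\tr$. We have $0\le D_t\le1$ and, because $\Sigma_0\ge1$, also
$D_0\le\delta$. The operator $W_t=\Sigma_t^{-1/2}\iota L_t^{1/2}$ is a
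contraction. With a standard Brownian motion $B_t$ in $\Hs^\circ$, let
\begin{equation}
dp_t(x)=p_t(x)\,\langle\Sigma_t^{-1/2}(x-b_t),\,W_t\,dB_t\rangle. \label{loc}
\end{equation}
As in \cite{Eld}, $p_t/p_0$ is the exponential of a concave quadratic
polynomial, and (\ref{loc}) is a stochastic differential equation for its
coefficients. Thus $p_t$ is log-concave. It\^o's formula gives
\begin{equation}
db_t=\iota L_t^{1/2}dB_t,\qquad
d\Sigma_t=\Sigma_t^{1/2}\Big(\sum_iT_i\,dB_t^i-W_tW_t^*\,dt\Big)\Sigma_t^{1/2}.
\label{ito}
\end{equation}
Here $(e_i)$ is an orthonormal basis of $\Hs^\circ$, and $T_i$ is the
$p_t$-average of $\langle y,W_te_i\rangle\,y\otimes y$ with
$y=\Sigma_t^{-1/2}(x-b_t)$.

Applying (a) to quadratic forms in the isotropic vector $y$ shows that the
average of $\langle y,e\rangle\,y\otimes y$ has squared Hilbert--Schmidt norm
at most an absolute constant $C_3$, for every unit vector $e$. By the symmetry
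of third moments,
\begin{equation}
\sum_iT_i^2\le C_3,\qquad \sum_i(\tr T_iH)^2\le C_3\tr H^2
\quad\mbox{for symmetric }H. \label{third}
\end{equation}
In particular $\log\det\Sigma_t$ has bounded drift and diffusion coefficient.
Since $p_0$ is uniformly log-concave, $\Sigma_t$ is bounded above, so
$\Sigma_t^{-1}$ stays locally bounded and the solution exists for all times.
Each $p_t(x)$ is a positive local martingale and $\int p_t=1$, whence
$\E p_t=p_0$ almost everywhere.

Put $H_t=\sqrt\delta\,\Sigma_t^{1/2}Q_t\iota$, so that
$H_t^*H_t\le D_t\le1$. From (\ref{ito}),
\[
dD_t=-\sum_iH_t^*T_iH_t\,dB_t^i
+H_t^*\Big(W_tW_t^*+\sum_iT_i\Sigma_t^{1/2}Q_t\Sigma_t^{1/2}T_i\Big)H_t\,dt .
\]
For a unit vector $u$ in $\mathbb R^n$ or $\mathbb C^n$, define the operator
$\Pi_u$ on $\Hs^\circ$ by $\langle X,\Pi_uX\rangle=|Xu|^2$. Then
$0\le\Pi_u\le1$ and $\tr\Pi_u\le n$. The process $\tr\Pi_uD_t$ starts at a
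value at most $\delta n$. By (\ref{third}) its drift is at most $(1+C_3)n$,
and its quadratic variation grows at rate at most $C_3n$. With
$t_0=\delta^3$ and $\delta$ small, the exponential martingale inequality gives
\[
\Prob\Big(\sup_{t\le t_0}\tr\Pi_uD_t>3\delta n\Big)\le e^{-n/(2C_3\delta)} .
\]
Now $\tr\Pi_uD_t$ is a nonnegative quadratic form in $u$. A union bound over
a $1/4$-net of at most $9^{2n}$ unit vectors shows that, for $\delta$ small,
\begin{equation}
\sup_{t\le t_0}\ \sup_{|u|=1}\ \tr\Pi_uD_t\le6\delta n \label{rows}
\end{equation}
with probability at least $1-e^{-n}$.

Finally take a second, independent Brownian motion $B'$ in $\Hs^\circ$ and set
\[
S=\frac{b_{t_0}}{\sqrt n},\qquad
R=\frac1{\sqrt{nt_0}}\int_0^{t_0}D_t^{1/2}dB_t',\qquad
K=\frac1{\sqrt{\delta t_0}} .
\]
Since $L_t/\delta+D_t=1$, L\'evy's characterization of Brownian motion shows
that $KS+R$ has the law of $\Gamma^\circ$. The first inequality in (\ref{dec})
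follows from $\E p_{t_0}=p_0$ and Jensen's inequality. Given $B$, the matrix
$\sqrt nR$ is Gaussian with covariance at most the identity, and on the event
(\ref{rows}) we have $\|\E[R^2|B]\|\le6\delta$. On that event (c) gives
\[
\E\big[\,\|R\|\,\big|B\big]\le C\sqrt\delta+Cn^{-1/2}(\log n)^{3/2}\le\eps/2
\]
for $\delta$ small and $n$ large. Gaussian concentration then yields
$\Prob(\|R\|>\eps)\le Ce^{-cn}$. As $\E\|R\|^4\le Cn^2$, the second inequality
in (\ref{dec}) follows. Bounded values of $n$ are absorbed in $C$.

\section{Mean forces and the loop inequality}

For a square integrable random matrix $\xi\in\Hs$ we introduce
\[
\sigma(\xi)=\big(\E\|\xi\|_2^2\big)^{1/2},\qquad
w(\xi)=\sup\E\langle\xi,\Gamma\rangle,
\]
where the supremum runs over all couplings of $\xi$ with $\Gamma$. We shall
bound $w$ from below in terms of the trace norm, and from above by convexity.

Take $\Gamma$ independent of $\xi$, put $Z=\gamma\xi+\Gamma$ for $\gamma>0$,
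and let $\Ic(\gamma)$ be the mutual information of $\xi$ and $Z$. Then
\begin{equation}
w(\xi)\ge\frac1{2n}\int_0^\infty\Ic(\gamma)\,\frac{d\gamma}{\gamma^2}.
\label{width}
\end{equation}
This is a version for couplings of an argument of Zadik \cite{Zad}; see also
\cite{PZ}. To prove it, use Kantorovich duality to write
$w(\xi)=\E\varphi(\Gamma)+\E\varphi^*(\xi)$, where $\varphi$ is convex and
$\varphi^*$ is its Legendre transform. The function
\[
\Psi(\gamma)=\max_{X\in\Hs}\Big[\langle\Gamma,X-\xi\rangle-\varphi^*(X)
+\varphi^*(\xi)-\frac\gamma2\|X-\xi\|_2^2\Big]
\]
takes values between $0$ and
$\varphi(\Gamma)+\varphi^*(\xi)-\langle\Gamma,\xi\rangle$. The maximizer
$X_\gamma$ is a function of $Z$, and
$\Psi'(\gamma)=-\frac12\|X_\gamma-\xi\|_2^2$. Integrating and averaging, we
find
\[
w(\xi)\ge\frac12\int_0^\infty\E\big\|\xi-\E[\xi|Z]\big\|_2^2\,d\gamma .
\]
The identity $\Ic'(\gamma)=n\gamma\,\E\|\xi-\E[\xi|Z]\|_2^2$ of \cite{GSV} and
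Fubini's theorem give (\ref{width}).

Now let $Y$ be any matrix satisfying (\ref{ens}), coupled with $\xi$ in an
arbitrary way. We will show that
\begin{equation}
\E\|\xi^\circ\|_1\le C\Big(w(\xi)+\E\|[\xi,Y]\|_1+e^{-c\sqrt n}\sigma(\xi)\Big).
\label{comm}
\end{equation}
The principle that approximate commutation costs entropy is familiar from free
probability \cite{Voi2}. Here it is needed at every rank. We may assume that
$n$ is large, since otherwise the last term suffices.

Take $\Gamma$ independent of $(\xi,Y)$. Let $\eps\le1/10$ be a constant to be
fixed below, and put $m=\lceil\eps n\rceil\le1.1\,\eps n$. Choose a shortest
interval containing $m$ eigenvalues of $Z$. Call its length $\Delta$ and its
centre $z_0$, and let $P$ project onto the $m$ corresponding eigenvectors. Let
$P'$ project onto the eigenvectors whose eigenvalues $z$ satisfy
\begin{equation}
|z-z_0|\ge(1+\Delta/8)/\eps, \label{far}
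\end{equation}
keeping only $m$ of them if there are more. The rank of $P'$ is denoted by
$r$. Both projections are functions of $Z$, and $PP'=0$. We regard $T=PYP'$ as
an $m\times r$ matrix, an element of a real space of dimension $d=\beta mr$,
and define
\[
\Phi(Y,Z)=mr-\Lambda\sqrt{mn}\,\|T\|_1 .
\]

Suppose first that $Z$ is held fixed while $Y$ has its unconditional law. Then
$T$ is log-concave with covariance at least $1/(2n)$, so by (b) its density is
at most $(C\sqrt n)^d$. A standard Gaussian $m\times r$ matrix has norm at
most $C\sqrt m$ with probability at least $1/2$. Hence the unit ball of the
operator norm has volume at least $(c/\sqrt m)^d$. Its polar is the unit ball
of the trace norm, and the Blaschke--Santal\'o inequality gives
\[
\int e^{-\|T\|_1}dT=d!\ \mbox{vol}\{\|T\|_1\le1\}\le(C\sqrt m)^d .
\]
The average of $e^\Phi$ over $Y$ is therefore at most
$e^{mr}(C/\Lambda)^d\le1$, for a large absolute constant $\Lambda$. By the
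Donsker--Varadhan inequality, the average of $\Phi$ under the true joint law
is at most the mutual information of $Y$ and $Z$. By data processing,
\begin{equation}
\Ic(\gamma)\ge\E\,\Phi(Y,Z). \label{DV}
\end{equation}

We estimate $\Phi$ on the event $\{\|Y\|\le C_1,\ \|\Gamma\|\le3\}$. Let
$s(\gamma)$ be the number of singular values of $\gamma[Y,\xi]$ that exceed
one. Then $[Y,Z]=\gamma[Y,\xi]+[Y,\Gamma]$ is the sum of a matrix of rank
$s(\gamma)$ and a matrix of norm at most $1+6C_1$. On the range of $P'$ we
have
\[
T=\big(P[Y,Z]P'+(Z-z_0)T\big)(Z-z_0)^{-1},\qquad
\|(Z-z_0)T\|\le C_1\Delta/2 .
\]
By (\ref{far}), all but $s(\gamma)$ singular values of $T$ are at most
$(1+6C_1)\eps$. The remaining ones are at most $C_1$. We fix $\eps$ so that
$\Lambda(1+6C_1)\sqrt\eps\le1/2$, and obtain
\begin{equation}
\Phi\ge\frac12\,mr-Cn\,s(\gamma). \label{Phi}
\end{equation}

To bound $r$ from below, let $x_1\le\dots\le x_n$ be the eigenvalues of $\xi$,
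put $\bar x=x_{\lceil n/2\rceil}$, and define
\[
h_j=\frac{|x_j-\bar x|}{4/\eps+6},\qquad k(\gamma)=\#\{j:\gamma h_j\ge1\}.
\]
We claim that $r\ge\min(m,k(\gamma))\ge\eps k(\gamma)$.

If $\Delta\ge8$, the set where (\ref{far}) fails is covered by at most
$1+1/(2\eps)$ half-open intervals of length $\Delta$. By the minimality of
$\Delta$, each contains fewer than $m$ eigenvalues of $Z$. Together they
contain at most $2n/3$, so $r=m$.

If $\Delta<8$, every eigenvalue at distance at least $2/\eps$ from $z_0$
satisfies (\ref{far}). If the eigenvalue of $Z$ with index $\lceil n/2\rceil$
is that far from $z_0$, then so are at least $n/2$ eigenvalues, and $r=m$.
Otherwise Weyl's inequality and $\|\Gamma\|\le3$ show that each index with
$\gamma h_j\ge1$ supplies such an eigenvalue. This proves the claim.

Outside the event just considered we use (\ref{norm}) and the bound
$\Phi\ge-Cn^2\|Y\|$. Eqs.~(\ref{DV}) and (\ref{Phi}) then give
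\[
\frac1n\,\Ic(\gamma)\ge c\,\E k(\gamma)-C\,\E s(\gamma)-Ce^{-c\sqrt n}.
\]
We insert this into (\ref{width}), keeping only the range
$\gamma\ge\gamma_0$. The two integrals satisfy
\[
\int_{\gamma_0}^\infty s(\gamma)\frac{d\gamma}{\gamma^2}\le\|[\xi,Y]\|_1,\qquad
\int_{\gamma_0}^\infty k(\gamma)\frac{d\gamma}{\gamma^2}
=\sum_j\min(h_j,\gamma_0^{-1})\ge c\|\xi^\circ\|_1-\gamma_0\|\xi\|_2^2 ,
\]
where we used $\|\xi^\circ\|_1\le2\|\xi-\bar x\|_1$ and
$\sum h_j^2\le\|\xi\|_2^2$. The errors add up to
$C\gamma_0\sigma(\xi)^2+Ce^{-c\sqrt n}/\gamma_0$. Optimizing over $\gamma_0$
proves (\ref{comm}).

We now specialize to a mean force, that is, to
$\xi=\E[\nabla U(M)|\Fc]$ for some $\sigma$-algebra $\Fc$. Integration by
parts gives $\E\xi=0$ and $\E\langle\nabla U(M),M\rangle=N$. Let $S$ and $R$
be as in (\ref{dec}), with a new parameter $\eps$. Under any coupling of $\xi$
with $S$, the inequalities of Fenchel and Jensen give
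\[
\E\langle\xi,S\rangle=\E\langle\xi,\E M+S\rangle
\le\E\,U^*(\xi)+\E\,U(\E M+S)\le\E\,U^*(\nabla U(M))+\E\,U(M)=N .
\]
Every coupling of $\xi^\circ$ with $\Gamma$ extends to a coupling of $\xi$
with $(S,R)$ in which $\Gamma^\circ=KS+R$. Since $S$ is traceless,
$\langle\xi^\circ,\Gamma\rangle=K\langle\xi,S\rangle+\langle\xi^\circ,R\rangle$.
Therefore
\[
w(\xi^\circ)\le KN+\eps\,\E\|\xi^\circ\|_1+Ce^{-cn}\sigma(\xi).
\]
Apply (\ref{comm}) to $\xi^\circ$, and take $\eps$ small enough to absorb the
middle term. For every mean force $\xi$ of $M$ and every $Y$ satisfying
(\ref{ens}) we arrive at
\begin{equation}
\E\|\xi^\circ\|_1\le C\Big(n^2+\E\|[\xi,Y]\|_1+e^{-c\sqrt n}\sigma(\xi)\Big).
\label{force}
\end{equation}

It remains to choose $\Fc$. Let $v$ be as in Theorem \ref{T2}, normalized so
that $\sup\|v\|\le1$. Take independent copies $\Gamma_0,\Gamma_1,\dots$ of
$\Gamma$, independent of $M$, and a constant $\tau\in(0,1)$. For $k\ge1$ put
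\[
Y_0=v(M)+\Gamma_0,\qquad Y_k=M+\tau\Gamma_k,\qquad
\xi_k=\E[\nabla U(M)|\Fc_k],\qquad a_k=\E\|\xi_k^\circ\|_1,
\]
where $\Fc_k$ is generated by $Y_0,\dots,Y_k$. Each $Y_k$ with $k\ge1$
satisfies (\ref{ens}) with $\kappa+1$ in place of $\kappa$. The conditional
density of $M$ given $\Fc_k$ is proportional to
\begin{equation}
\exp\Big[-U(X)-\frac n2\|Y_0-v(X)\|_2^2
-\frac n{2\tau^2}\sum_{i=1}^k\|Y_i-X\|_2^2\Big]. \label{post}
\end{equation}
We do not need this density to be log-concave. For an $\Fc_k$-measurable
affine vector field $f$ with zero divergence, integration by parts in
(\ref{post}) gives
\begin{equation}
\E\big[\langle\nabla U(M),f(M)\rangle\big|\Fc_k\big]
=n\,\E\Big[\langle\Gamma_0,v'(M)f(M)\rangle
+\frac1\tau\sum_{i=1}^k\langle\Gamma_i,f(M)\rangle\,\Big|\,\Fc_k\Big],
\label{ibp}
\end{equation}
where $v'$ is the differential of $v$. Constant fields yield the crude bound
\begin{equation}
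\sigma(\xi_k)\le n^{3/2}\big(\ell+\sqrt k/\tau\big). \label{crude}
\end{equation}

Next we use rotations. The polar decomposition of $[Y_k,\xi_k]$ provides an
$\Fc_k$-measurable anti-Hermitian matrix $\Omega$, real if $\beta=1$, with
$\|\Omega\|\le1$ and
$\langle\xi_k,[\Omega,Y_k]\rangle=\|[\xi_k,Y_k]\|_1$. Write
$Y_k=Y_{k+1}+(Y_k-Y_{k+1})$. Since $\Gamma_{k+1}$ is independent of
$(M,\Omega)$, we obtain
\begin{equation}
\E\|[\xi_k,Y_k]\|_1=\E\langle\nabla U(M),[\Omega,M]\rangle
+\E\langle\xi_{k+1},[\Omega,Y_k-Y_{k+1}]\rangle . \label{split}
\end{equation}
The field $f(X)=[\Omega,X]$ has zero divergence, and the equivariance of $v$
gives
\[
v'(M)[\Omega,M]=[\Omega,v(M)] .
\]
This expression does not involve $\ell$. By (\ref{ibp}) and
$\E\|M\|_2^2\le Cn$, the first term on the right of (\ref{split}) is at most
$Cn^2\sqrt k/\tau$.

For the second term, (\ref{post}) shows that $\xi_{k+1}$ is a function of
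$Y_0$ and $Y_1+\dots+Y_{k+1}$. It is therefore independent of
$Y_k-Y_{k+1}=\tau(\Gamma_k-\Gamma_{k+1})$. Commutators are traceless, so this
term is at most $2a_{k+1}\E\|Y_k-Y_{k+1}\|\le C\tau a_{k+1}$. Combining
(\ref{force}), (\ref{crude}) and (\ref{split}), we get
\begin{equation}
a_k\le Cn^2\sqrt k/\tau+Ce^{-c\sqrt n}\ell+C\tau\,a_{k+1}, \label{rec}
\end{equation}
with constants independent of $\tau$ and $k$.

Fix $\tau$ so that $C\tau\le1/2$. By (\ref{crude}), $2^{-k}a_k\to0$ as
$k\to\infty$. Iterating (\ref{rec}) thus gives
$a_1\le Cn^2+Ce^{-c\sqrt n}\ell$. Finally, $v$ is traceless and
$\|Y_0\|\le1+\|\Gamma_0\|$, so that
\[
|\E\dv v(M)|=|\E\langle\nabla U(M),Y_0^\circ\rangle|
=|\E\langle\xi_1^\circ,Y_0\rangle|\le4a_1+Ce^{-cn}\sigma(\xi_1).
\]
Together with (\ref{crude}) this proves Theorem \ref{T2}.

\section{Absolute continuity of $\rho(\la)$}

Theorem \ref{T1} follows by choosing suitable vector fields in (\ref{loop}).
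Let $\psi$ be a bounded smooth function with bounded derivatives. Write
$\psi[x,y]=(\psi(x)-\psi(y))/(x-y)$, with $\psi[x,x]=\psi'(x)$. The field
$\psi(M)^\circ$ has operator norm at most $2\sup|\psi|$ and Lipschitz constant
at most $\sup|\psi'|$. Its divergence is
\begin{equation}
\dv\psi(M)^\circ=\frac\beta2\sum_{j,l=1}^n\psi[\la_j,\la_l]
+\Big(1-\frac\beta2-\frac1n\Big)\sum_{j=1}^n\psi'(\la_j). \label{div}
\end{equation}
Given an interval $J$, choose $\psi$ with $|\psi|\le1$,
$0\le\psi'\le1/|J|$, and $\psi'=1/|J|$ on $J$. Every $\psi[\la_j,\la_l]$ is
nonnegative and occurs in (\ref{div}) with total coefficient at least $1/2$.
The divergence is therefore at least $\Nc(J)^2/(2|J|)$, which proves
(\ref{weg}).

For general sets we let $\psi$ depend on $M$. Consider the resolvent
$G(z)=n^{-1}\Tr(z-M)^{-1}$ at height $\eta=1/n$, and put
\[
G(x+i\eta)=a(x)-ib(x),\qquad
P_\eta(x)=\frac\eta{\pi(x^2+\eta^2)},\qquad
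\psi_M(\la)=\int\tanh a(x)\;P_\eta(x-\la)\,dx .
\]
Here $b>0$ and $\int b\,dx=\pi$. We have $|\psi_M|\le1$ and $|\psi_M'|\le n$.
The gradient of $a(x)$ with respect to $M$ has operator norm at most
$1/(n\eta^2)=n$. Hence $v(M)=\psi_M(M)^\circ$ satisfies the hypotheses of
Theorem \ref{T2} with $\|v\|\le2$ and $\ell\le2n^2$.

The divergence of $v$ is given by (\ref{div}) plus the term
\[
\int\frac{\langle\nabla_Ma(x),\,P_\eta(x-M)^\circ\rangle}{\cosh^2a(x)}\,dx,
\]
whose modulus is at most $2n^2$. The last term in (\ref{div}) has modulus at
most $n^2$. The divided difference of $(z-\la)^{-1}$ factorizes, so the double
sum equals
\[
-\frac{n^2}\pi\int\tanh a(x)\;\mbox{Im}\,G(x+i\eta)^2\,dx
=\frac{2n^2}\pi\int ab\tanh a\,dx\ \ge\ \frac{2n^2}\pi\int|a|\,b\,dx-2n^2 .
\]
Eq.~(\ref{loop}) now shows that $\Xi_0=\int|a|\,b\,dx$ satisfies
$\E\,\Xi_0\le C$.

The function $G(z+i\eta)^2$ belongs to the Hardy space $H^2$ of the upper half
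plane. On the real line its real part is thus, up to sign, the Hilbert
transform of its imaginary part $-2ab$. Kolmogorov's weak type inequality
gives $|\{x:b(x)>s\}|\le C\Xi_0/s^2$. For every Borel set $A$ it follows that
\[
\int_Ab\,dx\le\int_0^\infty\min\Big(|A|,\frac{C\Xi_0}{s^2}\Big)ds
=2\sqrt{C\Xi_0|A|}.
\]
If $A$ is a union of intervals of length at least $\eta$, then each eigenvalue
in $A$ contributes at least $\pi/(4n)$ to the left-hand side. This proves
(\ref{sets}), with $\Xi$ a constant multiple of $\Xi_0$.

Now let $\rho$ be a limit of $\E\Nc/n$. Its support is compact by
(\ref{norm}). Eq.~(\ref{sets}) gives $\rho(A)\le C|A|^{1/2}$ for finite unions
of open intervals, and by regularity for all Borel sets. By (a), the random
measures $\Nc/n$ themselves converge to $\rho$ in probability. Dividing
(\ref{div}) by $n^2$ for fixed $\psi$ and using (\ref{loop}), we find
\[
\left|\iint\psi[x,y]\,\rho(dx)\rho(dy)\right|\le C\sup|\psi| .
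\]
By the Riesz theorem, on functions vanishing at infinity this functional is
represented by a signed measure $\nu$ of total variation at most $C$. The
choice $\psi(\la)=(z-\la)^{-1}$ gives (\ref{planar}) and completes the proof
of Theorem \ref{T1}.

In the canonical ensemble (\ref{planar}) is the planar loop equation, with
$\nu=(2g/\beta)V'\rho$. In general $\nu$ describes the force that the
constraint exerts on the eigenvalues. We illustrate the theorem with two
examples.

\medskip\noindent
\underline{The operator norm ball.} Let $M$ be uniform on $\{\|M\|\le1\}$.
The eigenvalues form a Jacobi ensemble with constant weight, and
\[
\rho(\la)=\frac1{\pi\sqrt{1-\la^2}},\qquad \nu=\frac12(\delta_1-\delta_{-1}).
\]
By invariance the covariance is a scalar on $\Hs^\circ$ and a scalar on the
multiples of the identity. The field $(\Tr M)(1-M^2)$ is tangent to the
boundary, so its divergence has mean zero:
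\[
(\beta n+2-\beta)\,\E(\Tr M)^2=\E\Tr(1-M^2)\sim n/2 .
\]
The two scalars are therefore asymptotic to $1/(\beta n)$ and $1/(2\beta n)$,
and $3M$ satisfies (\ref{ens}) with $\kappa=10$ for large $n$. Since
$\rho([1-s,1])$ is of order $s^{1/2}$, the exponent in Theorem \ref{T1} cannot
be improved. By scaling we also have $\Prob(\la_n\le1-s)=(1-s/2)^N$. The term
$n^2|J|$ in (\ref{weg}) is thus of the right order for $|J|\le n^{-2}$ as
well.

\medskip\noindent
\underline{A single orbit.} Let $n$ be even and let $X$ have the eigenvalues
$\pm2$ with equal multiplicity. Put $M=OXO^*+\zeta/n$, where $O$ is Haar
distributed and $\zeta$ is an independent standard Gaussian number. The
conditions on the mean and the covariance in (\ref{ens}) hold with
$\kappa=10$, but $\rho$ consists of two atoms. Log-concavity cannot be
dropped.

\medskip
Since the set in (\ref{sets}) may depend on $M$, the bound also controls
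spacings. Let $k\ge1/\eps$, and call an index $j$ crowded if
$\la_{j+k}-\la_j\le\eps k/n$. Proceeding from the left, cover the crowded
indices by $p$ disjoint blocks $\{j,\dots,j+k\}$, each starting at a crowded
index. Eq.~(\ref{sets}) gives $p^2(k+1)^2\le n\,\Xi\,p\,\eps k$. Hence
\begin{equation}
\E\,\#\Big\{j:\ \frac{\la_{j+k}-\la_j}k\le\frac\eps n\Big\}\le C\eps n
\qquad\mbox{for all }k\ge1/\eps . \label{spacing}
\end{equation}

\section{Conclusions}

For log-concave ensembles with the mean and covariance bounds (\ref{ens}),
every limiting spectral measure has a density. The mass it gives to a small
set is at most a constant times the largest mass that the arcsine law gives to
a set of the same size. At finite $n$ we obtained the Wegner estimate
(\ref{weg}) at every energy, and the bounds (\ref{sets}) and (\ref{spacing})
down to the scale $1/n$.

The equivalence of restricted and canonical ensembles found in \cite{ACMV1}
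has a partial counterpart for all convex bodies in isotropic position. The
limiting resolvent still obeys a planar loop equation, in which the derivative
of the potential is replaced by a force of bounded total mass.

We have not determined which densities occur as limits. Nor have we shown that
the density measured on the scale $1/n$ agrees with the macroscopic one. The
method bounds the total force, and a local law would also require control of
its oscillations.

\end{document}
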